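# Universal Reinforcement Learning Without Resets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an agent that gets a single uninterrupted run in an unknown POMDP with an arbitrary hidden state space. We give one algorithm that obtains the optimal average reward, with probability 1, in every connected POMDP that is *confined*, meaning that strategies cannot push the distribution of the state off to infinity. Nothing is assumed about mixing, observability or smoothness. The class contains all finite connected POMDPs, all stationary ergodic processes, and connected finite systems driven by such processes. The proof shows that every POMDP in the class has an approximate reset, though only in an averaged sense, and that such a reset suffices for a guarantee on almost every run. The theorem becomes false if only the random walk and an optimal strategy are required to be confined.

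## 1 Introduction

This paper asks in which environments an agent can learn to act optimally within one lifetime. The agent has no model, no simulator and no reset button. Its long-run average reward is compared with that of the best strategy designed with full knowledge of the model.

Two general answers are known. Even-Dar et al. (2005) give a learner for every connected POMDP with finitely many states. Algoet (1994), building on Ornstein (1978), gives a learner for every stationary ergodic process that the agent observes but cannot influence. In the first result actions have lasting effects, but the world is finite. In the second the world may have unbounded memory, but the agent is a spectator. Neither covers a machine with three hidden states that is operated under an arbitrary stationary load. Yet the bounds of Even-Dar et al. do not involve the number of states, which suggests that finiteness is not the real reason for their theorem.

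Later work restricts the environment in other ways. Farias et al. (2010) treat environments that are Markov of some finite order. Ryabko and Hutter (2008) allow arbitrary dependence, but the environment must belong to a countable class given to the learner. De Farias and Megiddo (2006) and Arora et al. (2012) compete with given experts when the effects of past play can be overcome or have bounded memory. Regret bounds for average-reward POMDPs, such as those of Xiong et al. (2022) and Russo et al. (2025), use finitely many states together with observability and mixing conditions. Work on exogenous noise assumes fast mixing (Levine et al., 2024) or learns a finite-window approximation (Leon and Kara, 2026). We know of no earlier theorem that contains both of the general answers.

The obstacle is that a general environment never forgets. In a finite POMDP, a long random walk is a *homing strategy*: it makes the next trial almost independent of all earlier ones, so policies can be evaluated by concentration inequalities. For a stationary ergodic process, no amount of waiting need achieve this, and averages can converge arbitrarily slowly. The ergodic theorem is not a substitute, because an agent that learns and acts destroys stationarity.

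We show that one algorithm is nevertheless optimal, with probability 1, in every connected and confined POMDP. Confinement is a compactness condition on the state distributions that the agent can produce. It is weaker than a time-uniform version of the finite coverability of Xie et al. (2023), and it resembles the condition used by Hanneke (2021) for supervised learning. The agent needs no quantitative information about it. The observation space may be continuous, so fully observed MDPs with arbitrary measurable dynamics are included when they are connected and confined.

The algorithm itself combines the homing of Even-Dar et al. with a bandit algorithm run on long blocks, as in Arora et al. The new content lies in three facts. First, confinement forces an approximate reset to exist, for the *unconditional* distribution of the state. Second, such a reset yields a strategy that is nearly optimal from almost every state. Third, reset errors at widely separated time scales cannot accumulate, even though they may tend to zero arbitrarily slowly. If they did accumulate, an agent could produce all of them together by acting on the slowest scale first, and this would contradict the reset.

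The result is about what can be learned, and the algorithm is not efficient. We do not claim that confinement is necessary for each individual environment. We do show that it cannot be replaced by stability of the random walk and of an optimal strategy.

## 2 Preliminaries

A POMDP has a state space $S$ and an observation space $O$, both standard Borel, a finite action set $A$ with $|A|\ge2$, and an initial distribution $B_0$ on $S$. A measurable kernel gives the joint law of the next state and the observation, given the current state and action. Each observation includes a reward in $[0,1]$.

A *strategy* is a measurable rule for choosing actions from past actions, observations and private coins. Let $\bar r_n$ be the average of the first $n$ rewards. Let $R_n^\pi(B)$ be its expectation under strategy $\pi$ from the distribution $B$, and write $R_n^\pi(s)$ for a start at $s$. The optimal average reward is
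$$R^*=\sup_\pi\ \limsup_{n\to\infty}R_n^\pi(B_0).$$
The strategies in this supremum may depend on the model and may use unbounded memory.

A *plan of length at most $n$* draws a duration $N\le n$ in advance and then follows a strategy, which may depend on $N$, for $N$ steps. We identify a plan with its Markov kernel $V$ on $S$. Thus $BV$ is the resulting distribution, $Vf(s)$ is the expected final value of $f$, and $Bf=\int f\,dB$. The plan $VW$ is $V$ followed by $W$, and $I$ is the empty plan. Finite mixtures of plans are plans. We write $\|B-B'\|=\sup_C|B(C)-B'(C)|$.

The *random walk* picks actions uniformly and independently. Let $P$ be its one-step kernel, and let
$$H_K=\frac1K\sum_{t=0}^{K-1}P^t .$$
If $\Phi\ge0$ depends on the first $n$ steps, hidden states included, then for every strategy $\pi$,
$$E^\pi_B[\Phi]\le |A|^n\,E^{\rm rw}_B[\Phi].\tag{1}$$
In particular, some strategy visits a set $C$ with positive probability if and only if $m(C)>0$, where $m=\sum_{t\ge0}2^{-t-1}B_0P^t$.

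**Definition 2.1** *A POMDP is* connected *if, whenever $m(C)>0$, from $m$-almost every state some strategy reaches $C$ with positive probability. It is* confined *if, for all measurable sets $C_1\supseteq C_2\supseteq\cdots$ with empty intersection,*
$$\lim_{j\to\infty}\ \sup_{\pi,t}\ \Pr\nolimits^\pi_{B_0}[s_t\in C_j]=0 .$$

Every finite POMDP is confined. So is a countable one in which $\sup_{\pi,t}E^\pi f(s_t)<\infty$ for some $f\ge0$ with finite sublevel sets. So is any POMDP whose state distributions are all dominated by one finite measure, for example one with bounded transition densities relative to a fixed probability measure.

For an example with no mixing, let $\omega=(\omega_t)_{t\in\mathbb Z}$ be any stationary ergodic process. Let the agent control a hidden variable $z$ in a finite set, with transitions and observations at time $t$ depending on $\omega_t$. The state is $z$ together with the shifted sequence $\omega$. Its law is always dominated by the law of $\omega$ times counting measure, so the POMDP is confined.

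This POMDP is connected if the probability that every $z$ can reach every $z'$ in exactly $n$ steps tends to 1. Indeed, a set with $m(C)>0$ contains some $\Omega_0\times\{z'\}$ with $\Pr[\Omega_0]>0$. For large $n$, there is positive probability that $\omega\in\Omega_0$ and that the preceding $n$ steps connect all pairs. By ergodicity this almost surely happens at some time $t\ge n$. When $z$ takes only one value, we obtain all stationary ergodic environments that the agent does not influence.

Call a set *closed* for a kernel if the kernel leaves it with probability zero from almost all of its points. A stationary distribution $\mu$ is *ergodic* if closed sets have measure 0 or 1. If $\mu$ is ergodic for $P$, the pointwise and mean ergodic theorems give
$$H_Kf\to\mu f\ \ \mu\text{-a.e. for bounded }f,\qquad \|BH_K-\mu\|\to0\ \text{ for }B\ll\mu.\tag{2}$$
The letter $c$ denotes absolute constants, which may change from line to line.

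## 3 Homing in General State Spaces

Even-Dar et al. require a homing strategy to merge every pair of beliefs. That fails already for an uncontrolled irrational rotation of the circle. We require much less.

**Definition 3.1** *A POMDP has an* averaged reset *if $P$ has an ergodic stationary distribution $\mu$ with $B_0\ll\mu$, and*
$$\delta(K):=\sup_{V}\|\mu VH_K-\mu\|\longrightarrow0\qquad(K\to\infty),$$
*where the supremum is over plans of all lengths.*

The definition says nothing about the state conditioned on what the agent has seen. For an uncontrolled stationary ergodic process, $\delta(K)=0$ however long its memory is.

For a stationary $\mu$, define $\Delta(g)=E_\mu^{\rm rw}|g(s_1)-g(s_0)|$. The next lemma says that a quantity averaged over a long random walk cannot be changed quickly by any strategy.

**Lemma 3.1** *If $f:S\to[0,1]$, then $\Delta(H_Kf)\le\sqrt{2/K}$. Moreover, for every bounded $g$ and every strategy $\pi$,*
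$$E^\pi_\mu\max_{t\le n}|g(s_t)-g(s_0)|\le n|A|^n\Delta(g).$$

**Proof:** For $g=H_Kf$ we have $|g-Pg|\le1/K$. By stationarity,
$$E_\mu^{\rm rw}(g(s_1)-g(s_0))^2=2\mu\big(g\,(g-Pg)\big)\le2/K.$$
The second claim follows from (1), stationarity and the triangle inequality. □

Consequently, any plan of length $n$ can be undone by homing for a time exponential in $n$. An agent that wants to exploit cannot afford this. We now show that under confinement the homing time need not depend on $n$.

**Theorem 3.2** *Every connected and confined POMDP has an averaged reset.*

**Proof:** Weak convergence of distributions will mean convergence against every bounded measurable function. Let $\mathcal C$ be the weak closure of $\{B_0V: V\text{ a plan}\}$. Confinement says that these measures, all absolutely continuous with respect to $m$, are uniformly countably additive. By the Dunford–Pettis criterion (Dunford and Schwartz, 1958, IV.8–9), $\mathcal C$ is uniformly integrable in $L^1(m)$ and weakly sequentially compact. Every plan maps $\mathcal C$ into itself.

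Let $\mu\in\mathcal C$ be a weak limit of a subsequence of $B_0H_K$. It is stationary. By connectivity, a closed set of positive $m$-measure has full $m$-measure. The set $\{d\mu/dm>0\}$ is closed. Hence $\mu$ is equivalent to $m$ and is ergodic. Uniform integrability gives, for uniformly bounded functions $h_j$,
$$\mu|h_j|\to0\quad\Longrightarrow\quad\sup_{B\in\mathcal C}B|h_j|\to0.\tag{3}$$

Suppose that $\delta(K)>4\gamma>0$ for arbitrarily large $K$. We construct plans $W_i$ and functions $g_i$, starting with $W_0=I$. Given $W_{i-1}$, choose $K_i\ge i$, a plan $V_i$ and a set $C_i$ such that $g_i=H_{K_i}1_{C_i}-\mu(C_i)$ satisfies
$$\mu V_ig_i>4\gamma,\qquad \sup_{B\in\mathcal C}B|W_{i-1}g_i-g_i|\le\gamma .$$
The second condition holds for all large $K_i$, by Lemma 3.1 and (3). By (2) and (3), choose $K_i'$ such that
$$\sup_{B\in\mathcal C}B\big|H_{K_i'}V_ig_i-\mu V_ig_i\big|\le\gamma.$$
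Put $W_i=H_{K_i'}V_iW_{i-1}$. Then $BW_ig_i\ge2\gamma$ for every $B\in\mathcal C$.

For $j\ge i$, the distribution $\mu W_j$ has the form $BW_i$ with $B\in\mathcal C$. So a weak subsequential limit $B^*$ of $\mu W_j$ satisfies $B^*g_i\ge2\gamma$ for all $i$. But $B^*\ll\mu$, and (2) gives $|B^*g_i|\le\|B^*H_{K_i}-\mu\|\to0$. This is a contradiction. □

The errors $\delta(K)$ can tend to zero arbitrarily slowly, so the learner cannot choose homing times that make them summable. The following lemma replaces summability. Its proof is in the spirit of Kakutani's (1948) dichotomy for product measures, with separated time scales in place of independent coordinates.

**Lemma 3.3** *Assume an averaged reset. For $i=1,\dots,N$, let $V_i$ be a plan of length at most $n_i$ that ends with $H_{K_i}$, where $2\le K_i\le n_i$ and $K_{i+1}\ge|A|^{20n_i}$. Put $\eta=2^{-n_1}+\sup_{K\ge K_1}\delta(K)$. Then there are sets $G_i\subseteq S$ and numbers $e_i\ge0$ with $\sum_ie_i\le c\eta$ such that:*

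*(a) If $f:S\to[0,1]$ vanishes outside $G_i$, then $\mu V_if\le3\mu f+e_i$ and $\mu f\le3\mu V_if+e_i$.*

*(b) Under any strategy started from $\mu$, with probability at least $1-c\eta$, we have $s_t\in G_i$ for all $i$ and all $t\le n_i$.*

**Proof:** Let $W_i=(I+V_i)/2$, and let $\rho_i$ be the density of $\mu W_i$ with respect to $\mu$. By (1), $1/2\le\rho_i\le|A|^{n_i}$. Define
$$\xi_i=\ln\min(\rho_i,2),\qquad X_i=\sum_{j\ge i}\xi_j,\qquad X_{N+1}=0.$$

*Step 1: the functions $X_i$ change slowly.* Since $V_i$ ends with $H_{K_i}$, the measures $\mu W_iP$ and $\mu W_i$ differ by at most $1/K_i$ in $L^1$. Under the random walk from $\mu$, the ratio $u=\rho_i(s_0)/\rho_i(s_1)$ therefore satisfies
$$Eu=\mu W_iP(1/\rho_i)\le1+2/K_i,\qquad E\ln u=0.$$
As $(\sqrt u-1)^2\le u-1-\ln u$, we get $E(\sqrt u-1)^2\le2/K_i$. Cauchy–Schwarz then gives $E|u-1|\le4/\sqrt{K_i}$.

If $\xi_i(s_1)\ne\xi_i(s_0)$, then one of the two densities is below 2, so $\rho_i(s_0)\le2\max(1,u)$. Hence
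$$\rho_i(s_0)\,|\xi_i(s_1)-\xi_i(s_0)|\le2\max(1,u)\min(|\ln u|,\ln4)\le8|u-1|.$$
It follows that $\Delta(\xi_i)\le64/\sqrt{K_i}$. It also follows that, under the random walk from $\mu W_i$,
$$E|\xi_i(s_{t+1})-\xi_i(s_t)|\le32/\sqrt{K_i}+2t/K_i.$$
Use the latter bound for $\xi_i$. For $\xi_j$ with $j>i$, use $\Delta(\xi_j)$ and $\rho_i\le|A|^{n_i}$. The growth of the $K_j$ gives, for $i\ge2$,
$$E^{\rm rw}_{\mu W_i}\max_{t\le2n_{i-1}}|X_i(s_t)-X_i(s_0)|\le c|A|^{-8n_{i-1}}.\tag{4}$$

*Step 2: labels.* For $\theta\in[0.1,0.2]$, let the label $Z_i$ be $-$, $0$ or $+$ according as $X_i<-\theta$, $|X_i|\le\theta$ or $X_i>\theta$. Let $p_i(\theta)$ be the probability that $Z_i$ changes during the walk in (4). The average of $p_i(\theta)$ over $\theta$ is at most $c|A|^{-8n_{i-1}}$. So $\sum_{i\ge2}|A|^{7n_{i-1}}p_i(\theta)$ has bounded average, and we can fix one $\theta$ with $p_i\le c|A|^{-7n_{i-1}}$ for all $i\ge2$. Using (1) and the bounds on the densities, we obtain two facts about every strategy.

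- (F1) From $\mu$, the labels $Z_{i+1},\dots,Z_N$ stay fixed for $2n_i$ steps, except with probability $c|A|^{-5n_i}$.
- (F2) From $\mu W_i$, where $i\ge2$, the labels $Z_i,\dots,Z_N$ stay fixed for $2n_{i-1}$ steps, except with probability $c|A|^{-4n_{i-1}}$.

For $0\le i\le N$, let $G_i=\{Z_j=0\text{ for all }j>i\}$. For $i\ge1$, let $C_i^\pm=G_i\cap\{Z_i=\pm\}$. Thus $G_i$ is the disjoint union of $G_{i-1}$, $C_i^+$ and $C_i^-$. On $G_{i-1}$ we have $|\xi_i|\le0.4$, and therefore $\rho_i=e^{\xi_i}$.

*Step 3: run the plans from slowest to fastest.* Put $\Lambda=\mu W_NW_{N-1}\cdots W_1$. This is a mixture of $\mu$ and distributions of the form $\mu VH_{K_i}$, so $\|\Lambda-\mu\|\le\eta$.

Let $\lambda_i$ have density $h_i=1_{G_i}e^{X_{i+1}}\le e^{0.2}$ with respect to $\mu$. In particular $\lambda_N=\mu$. By (F1), (4) and (1), the expected absolute change of $h_i$ when $W_i$ is run from $\mu$ is at most $c|A|^{-5n_i}$. Evaluating $h_i$ at the end of the plan rather than at its start, we find that $\lambda_iW_i$ is within $c|A|^{-5n_i}$, in $L^1$, of
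$$h_i\rho_i\mu=\lambda_{i-1}+\alpha_i^++\alpha_i^-,\qquad\text{where }\ \alpha_i^\pm=1_{C_i^\pm}e^{X_{i+1}}\rho_i\,\mu .$$
Iterating, $\Lambda$ is within $c2^{-n_1}$ of
$$\lambda_0+\sum_i(\alpha_i^++\alpha_i^-)W_{i-1}\cdots W_1 .$$
For $i\ge2$, the plan $W_{i-1}\cdots W_1$ has length at most $2n_{i-1}$, and $\alpha_i^\pm\le e^{0.2}\mu W_i$. By (F2), all but $c|A|^{-4n_{i-1}}$ of the mass of $\alpha_i^\pm$ remains in $C_i^\pm$. Put $C^\pm=\bigcup_iC_i^\pm$ and $a^\pm=\sum_i\alpha_i^\pm(S)$. We conclude that $|\Lambda(C^\pm)-a^\pm|\le c2^{-n_1}$, and so
$$|a^\pm-\mu(C^\pm)|\le c\eta .$$

On $C_i^+$, the density of $\alpha_i^+$ is at least $e^{X_i}\ge e^{0.1}$. On $C_i^-$ we have $\xi_i<0$, so the density of $\alpha_i^-$ equals $e^{X_i}\le e^{-0.1}$. Hence $a^+\ge e^{0.1}\mu(C^+)$ and $a^-\le e^{-0.1}\mu(C^-)$. Together with the last display, this shows that all four numbers $a^\pm$ and $\mu(C^\pm)$ are at most $c\eta$.

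*Step 4: conclusion.* Set $e_i=(\mu+\mu V_i)(G_i\setminus G_{i-1})$. Then $\sum_ie_i\le2e^{0.2}(a^++a^-)\le c\eta$. On $G_{i-1}$, the density $2\rho_i-1$ of $\mu V_i$ lies in $[1/3,3]$, which proves (a). Finally $\mu(G_0)\ge1-c\eta$, and summing (F1) over $i$ proves (b). □

## 4 Universal Learning with Homing

We now show that an averaged reset is all that a learner needs. It does not have to know $\mu$ or $\delta$.

**Theorem 4.1** *There is an algorithm, depending only on $A$ and $O$, such that in every POMDP with an averaged reset,*
$$\liminf_{T\to\infty}\bar r_T=R^*\ \text{ with probability }1,\qquad E|\bar r_T-R^*|\to0 .$$
*In particular, this holds in every connected and confined POMDP. The value $R^*$ is the same for all initial distributions $B_0\ll\mu$.*

Fix a refining sequence of finite partitions that generates the $\sigma$-field of $O$. A strategy has *resolution $k$* if it reads observations only through the $k$-th partition. Let $\Pi_k$ be the finite set of deterministic $\ell_k$-step strategies of resolution $k$. Starting from $K_1=K_2=2$, define
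$$\ell_k=kK_k,\qquad b_k=\lceil2k^2|\Pi_k|\ln|\Pi_k|\rceil,\qquad L_k=b_k(\ell_k+2K_k),$$
$$m_k=L_{k+1}^4,\qquad n_k=2\sum_{j\le k}m_jL_j,\qquad K_{k+2}=|A|^{20n_k}.$$

```
Input: A and O
for k = 1, 2, ... do                              /* phase k */
    repeat m_k times                              /* a round */
        Start a fresh copy of Exp3 with arms Π_k;
        repeat b_k times                          /* a trial */
            Run H_{K_k};        /* the state is now the checkpoint */
            Run H_{K_k} again;
            Run the arm drawn by Exp3 for ℓ_k steps, from an empty history;
            Give Exp3 the average reward of these ℓ_k steps;
        end
    end
end
```
**Algorithm 1:** Policy search with averaged resets

Exp3 is the bandit algorithm of Auer et al. (2002). With $N$ arms, $b$ trials and rewards in $[0,1]$, its expected total reward is at least that of any fixed arm minus $\sqrt{2bN\ln N}$. This holds even if the reward vectors depend on its earlier choices (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Our $b_k$ makes this loss at most $1/k$ per trial.

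Exp3 competes with what a fixed strategy would have earned from the states that the learner actually visits. We therefore need a strategy that is good from almost every state, and a proof that the learner rarely visits the states from which it is slow to become good.

### 4.1 A Strategy That Works from Almost Every State

A strategy that achieves $R^*$ may rely on its initial distribution, which is lost after the first exploratory action. It may also be good only along a sparse sequence of times. The next lemma removes both difficulties.

**Lemma 4.2** *Assume an averaged reset. For every $\epsilon>0$ there is a strategy $\pi$ of finite resolution such that $\lim_nR_n^\pi(s)\ge R^*-\epsilon$ for $\mu$-almost every $s$.*

**Proof:** *Step 1: the value can be approached from $\mu$.* Take any strategy $\sigma$, and let $v=\limsup_nR_n^\sigma(B_0)$. Let $Q_s$ be the law of its infinite sequence of actions and observations from $s$, and let $Q=\int Q_s\,d\mu$. Choose a subsequence along which $R_n^\sigma(B_0)\to v$ and $\bar r_n$ converges weak-$*$ in $L^\infty(Q)$ to some $F\ge0$. Since $B_0\ll\mu$, the expectation of $F$ from $B_0$ is $v$. So the event $J=\{F\ge v\}$ has $Q(J)>0$.

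Fix $0<\gamma<1/3$. Approximating $J$, choose an event $J'$ determined by the first $d$ steps, with $q=Q(J')>0$ and $Q(J'\cap J)\ge(1-\gamma)q$. Choose $M$ with $(1-q)^M\le\gamma$.

Starting from $\mu$, make up to $M$ attempts. Each attempt runs $H_K$ twice and then runs $\sigma$ afresh for $d$ steps. If $J'$ occurs, that run of $\sigma$ is continued forever.

On the event that attempt $i$ takes place, the state after its first homing has a sub-probability law. This law is dominated by $\mu VH_K$, where $V$ makes $i-1$ attempts regardless of their outcomes. It is therefore dominated by a distribution within $\delta(K)$ of $\mu$. By (2), applying $H_K$ to the functions $Q_s(J')$ and $Q_s(J'\cap J)$ makes them converge in $L^1(\mu)$ to $q$ and $Q(J'\cap J)$.

By induction on $i$, as $K\to\infty$ the probability that attempt $i$ takes place tends to $(1-q)^{i-1}$. The probability that some run is continued and lies in $J$ tends to at least $(1-\gamma)^2$. Fix $K$ for which it is at least $1-3\gamma$.

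The continued run begins at a bounded time, and its sub-probability law is absolutely continuous with respect to $Q$. By weak-$*$ convergence, the strategy $\tau$ just described has
$$\limsup_nR_n^\tau(\mu)\ge(1-3\gamma)v.$$

*Step 2: repeat a finite piece.* Let $0<\gamma<1$ now be arbitrary, and fix $K\ge2$ with $\delta(K)\le\gamma$. By Step 1, there are $n\ge K/\gamma$ and an $n$-step strategy $\tau$ with $R_n^\tau(\mu)\ge R^*-\gamma$. We may take $\tau$ deterministic. Approximate its decision rules by rules of finite resolution, in probability under the random walk. By (1), this loses at most another $\gamma$ if the approximation is fine enough. Call the result $\tau$ again, and let $V$ be its kernel.

Let $\pi$ repeat the following cycle: run $\tau$ with probability $1/2$, and then run $H_K$. The kernel of a cycle is $U=\frac12(I+V)H_K$. Every $\mu U^i$ is within $\gamma$ of $\mu$.

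We need a stationary distribution for $U$. Consider the densities of $\frac1N\sum_{i<N}\mu U^i$. By Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Call the limit $\rho$. These means are asymptotically $U$-invariant in $L^1$, so Fatou's lemma gives $(\rho\mu)U\le\rho\mu$. Both sides have the same mass, so equality holds. Also $\mu\rho\le1$, and bounded convergence gives $\mu\min(\rho,1)\ge1-\gamma$. Normalizing $\rho\mu$ yields a stationary $\nu\ll\mu$ with $\|\nu-\mu\|\le\gamma$.

Since $U\ge P/(2K)$, every set closed for $U$ is closed for $P$. Hence $\nu$ is equivalent to $\mu$ and is ergodic for $U$. The cycles started from $\nu$, together with their rewards and lengths, form a stationary ergodic sequence. So from almost every state, $\bar r_T$ converges almost surely to the expected reward of a cycle divided by its expected length. This ratio is at least
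$$\frac{nR_n^\tau(\nu)}{n+2K}\ge R^*-5\gamma .$$
Take $\gamma\le\epsilon/5$ and use bounded convergence. □

### 4.2 Convergence with Probability One

For a function $f\ge0$, let $M_k(f)$ be the maximum, over $1\le n\le m_k$, of the average of $f$ over the checkpoints of the first $n$ rounds of phase $k$.

**Lemma 4.3** *Assume an averaged reset. Let $g_k:S\to[0,1]$ tend to $0$ $\mu$-almost everywhere, and put $\psi_k=H_{K_k}g_k$. If Algorithm 1 is started from $\mu$, then $M_k(\psi_k)\to0$ with probability 1.*

We first deduce the theorem from this lemma.

**Proof of Theorem 4.1:** Start the algorithm from $\mu$. Fix $\epsilon>0$, take $\pi$ from Lemma 4.2, and put
$$g_k(s)=\big(R^*-\epsilon-R^\pi_{\ell_k}(s)\big)^+ .$$
Number the rounds consecutively across phases. If round $i$ lies in phase $k$, let $w_i=b_k\ell_k$ be its number of non-homing steps. Let $X_i$ be the total reward of those steps, and let $Y_i$ be the average of $\psi_k$ over its checkpoints.

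In each trial, imagine running every arm from the state reached after homing, and let the real trajectory follow the arm that Exp3 draws. This defines the reward vectors. For large $k$, the first $\ell_k$ steps of $\pi$ are a mixture of arms in $\Pi_k$. Given the checkpoint $s$, that mixture has expected average reward at least $R^*-\epsilon-\psi_k(s)$. Therefore
$$E[X_i+w_iY_i\mid\text{the past before round }i]\ge w_i(R^*-\epsilon-1/k).$$

For $k\ge2$ we have $i\ge m_{k-1}$, so round $i$ has length at most $L_k\le i^{1/4}$. By the strong law for martingale differences, the sum of $X_i+w_iY_i$ over $i\le N$ differs from the sum of its conditional expectations by $o(N)$. Lemma 4.3 gives $\sum_{i\le N}w_iY_i=o(\sum_{i\le N}w_i)$. Homing takes at most a fraction $2/k$ of each round, and an unfinished round is negligible. Hence $\liminf_T\bar r_T\ge R^*-\epsilon$ almost surely.

Letting $\epsilon\to0$, we get $\liminf_T\bar r_T\ge R^*$ almost surely from $\mu$, and hence from every $B\ll\mu$. The definition of $R^*$ gives $\limsup_TE_{B_0}\bar r_T\le R^*$. Since rewards are bounded, both displayed claims follow. We have also shown that the optimal value from any $B\ll\mu$ is at least the value from $B_0$. Exchanging the two distributions gives equality. □

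The proof of Lemma 4.3 splits $\psi_k$ into a part too slow for the agent to have changed yet and a part with summable integrals. A similar benefit of very sparse scales appears in the study of moving averages by Bellow et al. (1990).

**Proof of Lemma 4.3:** For $k\ge j$ we have $\psi_k\le H_{K_k}\sup_{i\ge j}g_i$. By (2), $\limsup_k\psi_k\le\mu(\sup_{i\ge j}g_i)$ almost everywhere. Hence $\psi_k\to0$ almost everywhere, by the argument of Breiman (1957). Define
$$\Psi_k=\sup_{j\ge k}\psi_j,\qquad D_k=\Psi_k-\Psi_{k+2}.$$
Then $\Psi_k\downarrow0$ almost everywhere, and $\psi_k\le D_k+\Psi_{k+2}$.

*The slow part.* Lemma 3.1 gives
$$\Delta(\Psi_{k+2})\le\sum_{j\ge k+2}\sqrt{2/K_j}\le c|A|^{-10n_k}.$$
By the same lemma, the expectations of $\max_{t\le n_k}|\Psi_{k+2}(s_t)-\Psi_{k+2}(s_0)|$ are summable in $k$. Phase $k$ ends before time $n_k$, and $\Psi_{k+2}(s_0)\to0$. Thus $M_k(\Psi_{k+2})\to0$ almost surely.

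*The summable part.* Fix $0<\gamma<1$ and a finite set of phases $k\in\{k_0,k_0+2,\dots,k_1\}$. For each such $k$, consider three plans. Each runs Algorithm 1 from its beginning, with phase $k$ prolonged to $2m_k$ rounds.

- $V_k^1$ stops at the first checkpoint of phase $k$.
- $V_k^2$ stops at the first checkpoint of a uniformly chosen round among the first $m_k$ rounds of phase $k$.
- $V_k^3$ stops at a uniformly chosen checkpoint of the prolonged phase.

These are plans because their durations depend only on coins that can be tossed in advance. Each has length at most $n_k$ and ends with $H_{K_k}$. Apply Lemma 3.3 to the three families, obtaining sets $G_k^j$ and numbers $e_k^j$, with
$$\eta=2^{-n_{k_0}}+\sup_{K\ge K_{k_0}}\delta(K).$$

Put $f_k=D_k1_{G_k^3}$. Suppose that a round of phase $k$ has first checkpoint $s$. Let $\phi_k(s)$ be the probability that, for some $n\le m_k$, the average of $f_k$ over the checkpoints of the $n$ rounds starting with this one exceeds $\gamma$. This depends only on $s$, because Exp3 is restarted in every round.

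We use the usual covering argument. Given nonnegative numbers $y_1,\dots,y_{2m}$, call $i\le m$ bad if $y_i,\dots,y_{i+n-1}$ have average above $\gamma$ for some $n\le m$. Cover the bad indices greedily from the left by disjoint intervals of this kind. This shows that there are at most $\gamma^{-1}\sum_iy_i$ bad indices. Apply this to the averages of $f_k$ over the rounds of the prolonged phase, and take expectations. With Lemma 3.3(a), we obtain
$$\mu V_k^2\phi_k\le\frac2\gamma\,\mu V_k^3f_k\le\frac2\gamma\,(3\mu D_k+e_k^3).$$
Two more applications of Lemma 3.3(a) give
$$\mu V_k^1(\phi_k1_{G_k^1\cap G_k^2})\le3\mu(\phi_k1_{G_k^1\cap G_k^2})+e_k^1\le9\,\mu V_k^2\phi_k+3e_k^2+e_k^1 .$$

By Lemma 3.3(b), except with probability $c\eta$, every checkpoint of each selected phase $k$ lies in $G_k^1\cap G_k^2\cap G_k^3$. On that event, $M_k(D_k)=M_k(f_k)$. The sum of $\mu D_k$ over the selected phases telescopes to at most $\mu\Psi_{k_0}$. Therefore
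$$\Pr\big[M_k(D_k)>\gamma\text{ for some }k\in\{k_0,k_0+2,\dots,k_1\}\big]\le\frac c\gamma\,(\mu\Psi_{k_0}+\eta).$$
The right side does not depend on $k_1$ and tends to 0 as $k_0\to\infty$. Applying this to both parities shows that $M_k(D_k)\to0$ almost surely. □

### 4.3 What Happens Without Confinement

One might hope to assume stability only for the two strategies that seem to matter, the random walk and an optimal strategy. This is not enough.

**Theorem 4.4** *There is a family of connected POMDPs, with countably many states and two actions, on which no algorithm always achieves $\liminf_T\bar r_T\ge R^*$ with probability 1. In each member, the random walk is positive recurrent and some optimal strategy visits only finitely many states.*

**Proof:** The actions are *stay* and *leave*, and only the reward is observed. The POMDP $\mathcal M_\infty$ has a safe state, where it starts, and debt states $0,1,2,\dots$. Staying pays $1/2$. It keeps the safe state fixed and increases a debt by one. Leaving pays 0, and from debt $n$ it is followed by $n$ steps of reward 0 in which actions have no effect. After leaving and serving any such penalty, the agent is placed in the safe state or in debt 0 by a fair coin. Here $R^*=1/2$, achieved by always staying.

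For $j\ge1$, the POMDP $\mathcal M_j$ also counts departures modulo $j+1$. When the count is $j$, the agent is always placed in the safe state, and staying pays 1. Here $R^*=1$, achieved by leaving $j$ times and then staying. All these POMDPs are connected, and the random walk has finite mean return times.

Suppose that an algorithm succeeds on every $\mathcal M_j$. Since $\mathcal M_j$ and $\mathcal M_\infty$ agree until the $j$-th departure, the algorithm must almost surely leave infinitely often in $\mathcal M_\infty$.

In $\mathcal M_\infty$, let $d_i$ be the number of stays in the $i$-th run between departures, and let $\beta_i$ indicate that this run was in debt. For $i\ge2$, $\beta_i$ is a fair coin even given $d_i$ and the earlier runs, because debt is invisible until the agent leaves. Put
$$N_i=1+\sum_{j\le i}d_j,\qquad u_i=d_i/N_i,\qquad z_i=\frac1{N_i}\sum_{j\le i}\beta_jd_j .$$
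If $N_i$ stays bounded, the average reward tends to 0. Otherwise $\sum_iu_i=\infty$, because $\prod_{j\le i}(1-u_j)=1/N_i$.

We have $z_i-z_{i-1}=u_i(\beta_i-z_{i-1})$. So, given $d_i$ and the past, the bounded process $z_i$ has drift at least $u_i/4$ while $z_{i-1}\le1/4$. By optional stopping, from any fixed index the sum of the $u_i$ until $z_i$ exceeds $1/4$ has finite expectation. Hence, almost surely on $\{\sum_iu_i=\infty\}$, we have $z_i>1/4$ infinitely often. At the end of each corresponding penalty, the average reward is at most $1/(2(1+z_i))<2/5$. The algorithm therefore fails on $\mathcal M_\infty$. □

## References

P. Algoet. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Transactions on Information Theory*, 40(3):609–633, 1994.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012.

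P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

A. Bellow, R. Jones, and J. Rosenblatt. Convergence for moving averages. *Ergodic Theory and Dynamical Systems*, 10(1):43–62, 1990.

L. Breiman. The individual ergodic theorem of information theory. *Annals of Mathematical Statistics*, 28(3):809–811, 1957.

S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1):1–122, 2012.

D. P. de Farias and N. Megiddo. Combining expert advice in reactive environments. *Journal of the ACM*, 53(5):762–799, 2006.

N. Dunford and J. T. Schwartz. *Linear Operators, Part I*. Interscience, 1958.

E. Even-Dar, S. M. Kakade, and Y. Mansour. Reinforcement learning in POMDPs without resets. In *IJCAI*, 2005.

V. F. Farias, C. C. Moallemi, B. Van Roy, and T. Weissman. Universal reinforcement learning. *IEEE Transactions on Information Theory*, 56(5):2441–2454, 2010.

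S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *Journal of Machine Learning Research*, 22, 2021.

S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49(1):214–224, 1948.

J. Komlós. A generalization of a problem of Steinhaus. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:217–229, 1967.

R. H. Leon and A. D. Kara. Discrete-time stochastic control beyond i.i.d. noise. arXiv:2611.14088, 2026.

A. Levine, P. Stone, and A. Zhang. Learning a fast mixing exogenous block MDP using a single trajectory. arXiv:2410.03016, 2024.

D. S. Ornstein. Guessing the next output of a stationary process. *Israel Journal of Mathematics*, 30:292–296, 1978.

A. Russo, A. M. Metelli, and M. Restelli. Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. In *AISTATS*, 2025.

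D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 405(3):274–284, 2008.

T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. In *ICLR*, 2023.

Y. Xiong, N. Chen, X. Gao, and X. Zhou. Sublinear regret for learning POMDPs. *Production and Operations Management*, 31(9), 2022.
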